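\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Ex}{\mathcal E}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Proof of the Degenerate Tweedie Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayd{\i}n and Ba\c{s}ar showed that a degenerate diffusion can be conditioned
on a terminal observation by a feedback control that is a limit of regressions
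on noise increments and has the least possible energy. We prove their theorem,
under their hypotheses, from elementary It\^o calculus. The main point is that
a Girsanov shift in the kernel of the diffusion coefficient does not change
the equation. For a strong solution, this gives the predictable representation
property of the state filtration in a few lines, whatever the initial law. The
proof quotes no martingale representation theorem and uses neither martingale
problems nor stopping times. Minimality of the energy follows from Pythagoras'
theorem.
\end{abstract}

\section{Introduction}

To sample a diffusion bridge, or to guide a generative model, one has to learn
the drift of a conditioned process from paths of the unconditioned one
\cite{AB,PBDDN}. Let the unconditioned process solve the stochastic
differential equation
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad 0\le t\le T,
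\end{equation}
in $\R^n$, where $B$ is a Brownian motion in $\R^d$ and $X_0$ may be random.
Given an observation $Y=G(X_T)$, the task is to find a feedback control $u$
for which
\begin{equation}\label{eq:controlled}
dX_t=\bigl(b(t,X_t)+\sigma(t,X_t)u_t(X_t,y)\bigr)\,dt+\sigma(t,X_t)\,dB^u_t,
\end{equation}
driven by a Brownian motion $B^u$, has a solution with law
$\mathcal L(X\mid Y=y)$. If the likelihood of $y$ is smooth, Doob's transform
provides such a control. Ayd{\i}n and Ba\c{s}ar \cite{AB} removed the
smoothness requirement and allowed $\sigma$ to have arbitrary, varying rank.
Their main theorem, the \emph{degenerate Tweedie formula}, obtains $u$ by
regressing short increments of the noise on $(X_t,Y)$, and states that $u$ is
the unique control of least energy.

The difficulty is that a degenerate $X$ sees only part of $B$. One must show
that the likelihood is a stochastic integral whose integrand depends on $X$
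alone and is orthogonal to $\ker\sigma$. We do this by factoring each
exponential of $B$ into two terms. The first is a stochastic integral of the
required kind. The second is the density of a shift that $X$ cannot detect.

\section{Related Work and Contributions}

\subsection{Related Work}

The proof in \cite[Appendix C]{AB} conditions on $X_0$, transfers the Brownian
motion and the stochastic integrals to each conditional measure, and applies
there the representation theorem of \"Ust\"unel \cite{U}. It then localizes
the likelihood by stopping times, removes the localization by uniform
integrability, and obtains minimality from the data processing inequality.
\"Ust\"unel's theorem rests in turn on the method of Dellacherie \cite{D}: an
unknown martingale orthogonal to all stochastic integrals is reduced to a
bounded one and used to build a second solution of the martingale problem. See
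\cite{SY} and \cite[Section III.4]{JS} for the general theory. L\'eonard
\cite{L12} constructs the drift of a finite-entropy law by the Riesz theorem
instead. This bounds the energy by the entropy, and equality takes a further
argument with localized changes of measure.

The results closest to our argument are \cite[Corollary 1 and Theorem 4]{U}.
There \"Ust\"unel computes the conditional expectation given $X$ of an
exponential of $B$, and deduces that these conditional expectations span a
dense subspace when $X$ is a strong solution. He derives both facts
\emph{from} the representation theorem. We prove the first directly and then
reverse the order. That shifts in $\ker\sigma$ do not affect $X$ is noted in
both \cite{U} and \cite{AB}, but is not used there to prove the
representation. The splitting of $B$ into relevant and redundant noise is
developed for smooth coefficients of constant rank in \cite{ELL,EL}. Testing
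against exponentials is the textbook method for the Brownian filtration
\cite[Section V.3]{RY}.

The remaining ideas are classical. Drifts as conditional forward derivatives
go back to Nelson \cite{N}, and the identity between entropy and energy to
F\"ollmer \cite{F}; see also \cite{Le}. Our passage to the limit is the
averaging argument of \cite[Lemma 2.7 and Proposition 2.8]{L11}. Our proof of
minimality uses the innovation principle of filtering \cite{FKK}, a degenerate
form of which appears in \cite[Theorem 7]{U}.

\subsection{Contributions}

The theorem is that of \cite{AB}. Our contribution is its proof, which differs
in three places.
\begin{enumerate}
\item The representation property follows from Girsanov's theorem for an
explicit bounded drift (Lemma~\ref{lem:kernel} and
Proposition~\ref{prop:rep}). This replaces both \"Ust\"unel's theorem and its
extension to random initial conditions.
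\item One application of It\^o's formula handles the zeros of the likelihood,
the finiteness of the energy and the entropy identity together
(Proposition~\ref{prop:change}).
\item Minimality is an orthogonality relation. It does not involve entropy,
and so it holds against a larger class of competitors.
\end{enumerate}
We also prove that the control depends only on the current state, a step that
\cite{AB} asserts from the Markov property without details.

\section{Notation}\label{sec:notation}

We work on a filtered probability space $(\Omega,\G,(\G_t)_{t\le T},\PP)$
satisfying the usual conditions. We write $\E$, $\E^y$ and $\E^{\Q}$ for
expectation under $\PP$, $\PP^y:=\PP(\,\cdot\mid Y=y)$ and $\Q$, and $\KL$ for
relative entropy. The filtration generated by $X$ is $\F=(\F_t)_{t\le T}$. We
do not complete it, because $\PP^y$ is usually singular with respect to $\PP$
at time $T$. Nothing is lost, since a process that is predictable for an
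augmentation of $\F$ agrees almost everywhere with an $\F$-predictable one.

Let $a^\dagger=\lim_{m\to\infty}a^\top(aa^\top+I/m)^{-1}$ be the pseudoinverse
of a matrix $a$. It is a Borel function of $a$. Set
\[
\sigma_t:=\sigma(t,X_t),\qquad
P_t:=\sigma_t^\dagger\sigma_t,\qquad
W_t:=\int_0^tP_s\,dB_s,\qquad
\Delta^\varepsilon_tU:=\frac{U_{t+\varepsilon}-U_t}{\varepsilon},
\]
where $U$ is any process. Thus $P_t$ is the orthogonal projection onto
$(\ker\sigma_t)^\perp$. For a bounded predictable $h$, the process
\[
\Ex_t(h):=\exp\Bigl(\int_0^t\langle h_s,dB_s\rangle
-\frac12\int_0^t|h_s|^2\,ds\Bigr)
\]
is a martingale with moments of all orders. Girsanov's theorem states that
$B-\int_0^\cdot h_s\,ds$ is a $(\G_t)$-Brownian motion under
$\Ex_T(h)\,d\PP$. We use freely that stochastic integrals and quadratic
variations are preserved by an absolutely continuous change of measure.

Two conventions fix versions. First, suppose that $U$ is continuous and each
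$U_t$ is a.s.\ equal to an $\F_t$-measurable variable. Taking limits from the
left along dyadic times gives an $\F$-predictable process indistinguishable
from $U$, and we always use such a version. By Lemma~\ref{lem:visible} below,
this applies to $W$. The choice is harmless, as a $\PP$-null set is
$\PP^y$-null for a.e.\ $y$. Second, $\E[\,\cdot\mid X_t,Y=y]$ is computed from
a regular conditional law of the path $(X,B)$ given $(t,X_t,Y)$ under
$dt\otimes d\PP$. Conditioning on $Y$ and then on $(t,X_t)$ is the same as
conditioning on both. For a.e.\ $y$, this therefore gives a version of
$\E^y[\,\cdot\mid X_t]$, valid for a.e.\ $t$, that is a Borel function of
$(t,X_t)$.

\section{The Degenerate Tweedie Formula}\label{sec:main}

This section states the hypotheses and the theorem. The tools are in
Section~\ref{sec:rep}, and the appendices complete the proofs.

\begin{assumption}[Well-posedness]\label{ass:1}
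The coefficients $b$ and $\sigma$ are bounded and Borel, $B$ is a
$(\G_t)$-Brownian motion, and $X_0$ is $\G_0$-measurable. The process $X$ is a
continuous strong solution of \eqref{eq:sde}, that is, it is adapted to the
augmented filtration of $(X_0,B)$. Every weak solution of \eqref{eq:sde} with
the same initial law has the same law as $X$.
\end{assumption}

\begin{remark}
This follows from \cite[Assumption 1]{AB}, which asks among other things for a
pathwise unique strong solution. The implication is the easy case of the
Yamada--Watanabe theorem \cite{YW}. Write $X=\Phi(X_0,B)$, and let $(X',B')$
be a weak solution with the same initial law. Then $(X'_0,B')$ has the law of
$(X_0,B)$, so $\Phi(X'_0,B')$ has the law of $X$ and solves the equation
driven by $B'$. By pathwise uniqueness it equals $X'$.
\end{remark}

\begin{assumption}[Square-integrable likelihood]\label{ass:2}
The family $(\PP^y)$ is a regular conditional probability given $Y$. For
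$\mathcal L(Y)$-a.e.\ $y$ and all $t<T$, the measure $\PP^y|_{\F_t}$ has a
density $Z_t=Z^y_t\in L^2(\F_t,\PP)$ with respect to $\PP|_{\F_t}$.
\end{assumption}

\begin{assumption}[Markov property]\label{ass:3}
The process $X$ is Markov in its own filtration, and $Y=G(X_T)$ for a Borel
map $G:\R^n\to\R^k$.
\end{assumption}

Given $y$ and $r<T$, let $\Q^r$ be the measure $Z_r\,d\PP$ on $\G_r$. By
definition, $\Q^r=\PP^y$ on $\F_r$.

\begin{definition}\label{def:adm}
A pair $(\Q,v)$ is \emph{admissible} on $[0,r]$ if $\Q\ll\PP$ is a probability
measure on $\G_r$ that agrees with $\PP^y$ on $\F_r$, the process $v$ is
$(\G_t)$-predictable with $\E^{\Q}\int_0^r|v_t|^2dt<\infty$, and
$B^v:=B-\int_0^\cdot v_s\,ds$ is a $(\G_t)$-Brownian motion on $[0,r]$ under
$\Q$. The pair satisfies the \emph{entropy identity} if, on $\G_r$,
\begin{equation}\label{eq:entropy}
\KL(\Q\Vert\PP)=\E[Z_0\log Z_0]+\frac12\,\E^{\Q}\int_0^r|v_t|^2\,dt.
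\end{equation}
\end{definition}

\begin{theorem}[Degenerate Tweedie formula \cite{AB}]\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold. For $\mathcal L(Y)$-a.e.\ $y$
there is a Borel map $(t,x)\mapsto u_t(x,y)$ from $[0,T)\times\R^n$ to $\R^d$
such that $u_t:=u_t(X_t,y)$ has the following properties for every $r<T$.
\begin{enumerate}
\item[(i)] The process $u$ belongs to
$L^2([0,r]\times\Omega,dt\otimes d\PP^y)$. In this space $Pu=u$ and
\begin{equation}\label{eq:tweedie}
u_t=\lim_{\varepsilon\downarrow0}
\E^y\Bigl[\frac1\varepsilon\int_t^{t+\varepsilon}P_s\,dB_s\Bigm|X_t\Bigr]
=\lim_{\varepsilon\downarrow0}
\E\Bigl[\frac1\varepsilon\int_t^{t+\varepsilon}P_s\,dB_s\Bigm|X_t,Y=y\Bigr].
\end{equation}
In particular, $u$ is unique up to $dt\otimes d\PP^y$-null sets.

\item[(ii)] There is a unique $\F$-predictable
$\xi\in L^2([0,r]\times\Omega,dt\otimes d\PP)$ with $P\xi=\xi$ and
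$Z_t=Z_0+\int_0^t\langle\xi_s,dB_s\rangle$ for $t\le r$. It satisfies
$u=\xi/Z$, $dt\otimes d\PP^y$-a.e.

\item[(iii)] The pair $(\Q^r,u)$ is admissible and satisfies
\eqref{eq:entropy}, and $\Q^r$ has density $Z_0$ on $\G_0$. Under $\Q^r$, the
pair $(X,B^u)$ is a weak solution of \eqref{eq:controlled} on $[0,r]$, and
$X_{[0,r]}$ has law $\mathcal L(X_{[0,r]}\mid Y=y)$.

\item[(iv)] Every admissible pair $(\Q,v)$ satisfies
\begin{equation}\label{eq:pythagoras}
\E^{\Q}\int_0^r|v_t|^2\,dt
=\E^y\int_0^r|u_t|^2\,dt+\E^{\Q}\int_0^r|v_t-u_t|^2\,dt.
\end{equation}
Hence $u$ is the unique admissible shift of least energy. If a minimizing pair
$(\Q,v)$ satisfies \eqref{eq:entropy}, then also $\Q=\Q^r$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{AB} and its detailed forms
\cite[Theorems 6 and 7]{AB}. The competitors there must in addition have $v$
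adapted to $X$, have density $Z_0$ on $\G_0$, and satisfy \eqref{eq:entropy}.
Part (iii) shows that $(\Q^r,u)$ lies in this smaller class. Without
Assumption~\ref{ass:3}, our proof still gives (ii)--(iv) with an
$\F$-predictable $u$, as in \cite[Theorem 7]{AB}.
\end{remark}

The two variants \cite[Corollary 1 and Theorem 2]{AB} follow as well.

\begin{corollary}\label{cor:variants}
In the setting of Theorem~\ref{thm:main}, with limits in the same space,
\[
u_t=\lim_{\varepsilon\downarrow0}\E^y[\Delta_t^\varepsilon B\mid X_t],
\qquad
b(t,X_t)+\sigma_tu_t
=\lim_{\varepsilon\downarrow0}\E^y[\Delta_t^\varepsilon X\mid X_t].
\]
\end{corollary}

\section{Predictable Representation and Shifts in the Kernel}\label{sec:rep}

Only Assumption~\ref{ass:1} is needed in this section. The following lemma is
the one place where uniqueness for \eqref{eq:sde} enters the proof.

\begin{lemma}\label{lem:kernel}
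If $\theta$ is bounded and predictable and $\sigma_t\theta_t=0$ for all $t$,
then $\E[\Ex_T(\theta)\mid\F_T]=1$.
\end{lemma}

\begin{proof}
Under $\Ex_T(\theta)\,d\PP$, the variable $X_0$ keeps its law and
$B^\theta=B-\int_0^\cdot\theta_s\,ds$ is a Brownian motion. Since
$\sigma_t\,dB^\theta_t=\sigma_t\,dB_t$, the pair $(X,B^\theta)$ is again a
weak solution of \eqref{eq:sde}. So $X$ keeps its law, which means that
$\E[\Ex_T(\theta)\mathbf 1_A]=\PP(A)$ for all $A\in\F_T$.
\end{proof}

For a bounded deterministic $h$, the vectors $P_th_t$ and $(I-P_t)h_t$ are
orthogonal, so that
\begin{equation}\label{eq:factor}
\Ex_T(h)=\Ex_T(Ph)\,\Ex_T\bigl((I-P)h\bigr).
\end{equation}
By Lemma~\ref{lem:kernel}, the second factor disappears when we integrate
against a function of $X$. This gives the representation property. Let
$\mathcal H$ be the Hilbert space of $\F$-predictable
$\xi\in L^2(dt\otimes d\PP;\R^d)$ with $P\xi=\xi$.

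\begin{proposition}\label{prop:rep}
For every $F\in L^2(\F_T,\PP)$ there is a unique $\xi\in\mathcal H$ such that
\begin{equation}\label{eq:rep}
\E[F\mid\F_t]=\E[F\mid\G_t]=\E[F\mid X_0]+\int_0^t\langle\xi_s,dB_s\rangle,
\qquad 0\le t\le T.
\end{equation}
\end{proposition}

The second tool is the classical change of measure of Girsanov and F\"ollmer,
for a density that may vanish.

\begin{proposition}\label{prop:change}
Let $Z_t=Z_0+\int_0^t\langle\xi_s,dB_s\rangle$, $t\le r$, be a nonnegative
square-integrable $(\G_t)$-martingale of mean one. Put $d\Q=Z_r\,d\PP$, and
let $u=\xi/Z$ on $\{Z>0\}$ and $u=0$ elsewhere. Then
\begin{equation}\label{eq:energy}
\frac12\,\E^{\Q}\int_0^r|u_t|^2\,dt=\E[Z_r\log Z_r]-\E[Z_0\log Z_0]<\infty,
\end{equation}
and $B-\int_0^\cdot u_s\,ds$ is a $(\G_t)$-Brownian motion on $[0,r]$ under
$\Q$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:tools}.
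Appendix~\ref{app:main} deduces the theorem and its corollary.

\section{Conclusion}

The degenerate Tweedie formula follows from the factorization
\eqref{eq:factor} and basic It\^o calculus. The argument is short because it
uses the strong solution that the theorem assumes. The auxiliary
representation theorems \cite[Theorem 2]{U} and \cite[Theorem 4]{AB} also
cover weak solutions. We do not recover that case, and the Tweedie formula
does not need it.

\begin{thebibliography}{99}

\bibitem{AB} U.~Ayd{\i}n and T.~Ba\c{s}ar.
Conditioning degenerate diffusion models. arXiv:2609.04090, 2026.

\bibitem{D} C.~Dellacherie.
Int\'egrales stochastiques par rapport aux processus de Wiener ou de Poisson.
In \emph{S\'eminaire de Probabilit\'es VIII}, Lecture Notes in Math.\ 381.
Springer, 1974. Correction in \emph{S\'eminaire de Probabilit\'es IX}, Lecture
Notes in Math.\ 465.

\bibitem{ELL} K.~D. Elworthy, Y.~Le~Jan and X.-M. Li.
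\emph{The Geometry of Filtering}. Birkh\"auser, 2010.

\bibitem{EL} K.~D. Elworthy and X.-M. Li.
It\^o maps and analysis on path spaces. arXiv:math/0605089, 2006.

\bibitem{F} H.~F\"ollmer.
Time reversal on Wiener space. In \emph{Stochastic Processes: Mathematics and
Physics}, Lecture Notes in Math.\ 1158, pages 119--129. Springer, 1986.

\bibitem{FKK} M.~Fujisaki, G.~Kallianpur and H.~Kunita.
Stochastic differential equations for the non linear filtering problem.
\emph{Osaka J. Math.}, 9:19--40, 1972.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}. Springer, second edition,
2003.

\bibitem{Le} J.~Lehec.
Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49(3):885--899, 2013.

\bibitem{L11} C.~L\'eonard.
Stochastic derivatives and generalized $h$-transforms of Markov processes.
arXiv:1102.3172, 2011.

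\bibitem{L12} C.~L\'eonard.
Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de
Probabilit\'es XLIV}, Lecture Notes in Math.\ 2046. Springer, 2012.
arXiv:1101.3958.

\bibitem{N} E.~Nelson.
\emph{Dynamical Theories of Brownian Motion}. Princeton University Press,
1967.

\bibitem{PBDDN} J.~Pidstrigach, E.~L. Baker, C.~Domingo-Enrich,
G.~Deligiannidis and N.~N\"usken.
Conditioning diffusions using Malliavin calculus. In \emph{International
Conference on Machine Learning}, 2025.

\bibitem{RY} D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}. Springer, third edition,
1999.

\bibitem{SY} D.~W. Stroock and M.~Yor.
On extremal solutions of martingale problems.
\emph{Ann. Sci. \'Ecole Norm. Sup.}, 13(1):95--164, 1980.

\bibitem{U} A.~S. \"Ust\"unel.
Martingale representation for degenerate diffusions.
\emph{J. Funct. Anal.}, 276(11):3468--3483, 2019. Statements are numbered as
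in arXiv:1802.06672.

\bibitem{YW} T.~Yamada and S.~Watanabe.
On the uniqueness of solutions of stochastic differential equations.
\emph{J. Math. Kyoto Univ.}, 11:155--167, 1971.

\end{thebibliography}

\appendix

\section{Proofs of the Propositions in Section~\ref{sec:rep}}\label{app:tools}

\subsection{An Auxiliary Result}

We first check that $W$ can be read off from the path of $X$.

\begin{lemma}\label{lem:visible}
For $s\le t$, the increment $W_t-W_s$ is a.s.\ a measurable function of
$X_{[s,t]}$. For $\xi\in\mathcal H$, the integral
$\int_0^t\langle\xi_a,dB_a\rangle$ is a.s.\ a measurable function of
$X_{[0,t]}$.
\end{lemma}

\begin{proof}
Let $K^m_a:=\sigma_a^\dagger\mathbf 1_{\{\|\sigma_a^\dagger\|\le m\}}$. Then
$K^m\sigma\to P$ boundedly, so in $L^2(\PP)$
\[
W_t-W_s=\lim_{m\to\infty}\int_s^tK^m_a\bigl(dX_a-b(a,X_a)\,da\bigr).
\]
Each integral on the right is a function of $X_{[s,t]}$, as one sees by
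approximating $K^m$ in $L^2$ by elementary processes of the filtration
generated by $(X_a)_{a\ge s}$. For $\xi\in\mathcal H$ we have
$\int_0^t\langle\xi_a,dB_a\rangle=\int_0^t\langle\xi_a,dW_a\rangle$, and we
approximate $\xi$ by elementary $\F$-predictable processes.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}

\begin{proof}
Let $\mathcal K$ be the range of the map
\[
L^2(\F_0,\PP)\oplus\mathcal H\ni(g(X_0),\xi)\longmapsto
g(X_0)+\int_0^T\langle\xi_s,dB_s\rangle .
\]
This map is an isometry, so it is injective and $\mathcal K$ is closed. By
Lemma~\ref{lem:visible}, $\mathcal K\subseteq L^2(\F_T,\PP)$. To prove
equality, let $F\in L^2(\F_T,\PP)$ be orthogonal to $\mathcal K$.

Take a bounded Borel function $g$ and a deterministic step function $h$. The
process $\Ex(Ph)$ is $\F$-predictable by Lemma~\ref{lem:visible}, and It\^o's
formula gives
\[
g(X_0)\Ex_T(Ph)=g(X_0)+\int_0^T\bigl\langle
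g(X_0)\Ex_s(Ph)P_sh_s,\,dB_s\bigr\rangle\in\mathcal K .
\]
By \eqref{eq:factor} and Lemma~\ref{lem:kernel} with $\theta=(I-P)h$,
\[
\E\bigl[Fg(X_0)\Ex_T(h)\bigr]=\E\bigl[Fg(X_0)\Ex_T(Ph)\bigr]=0.
\]
As $h$ varies, this says that the image of the signed measure $Fg(X_0)\,d\PP$
under any vector $(B_{t_1},\dots,B_{t_m})$ has zero Laplace transform, and so
vanishes. Hence $\E[F\mid X_0,B]=0$. Since $X$ is a strong solution, $F$ is
a.s.\ a function of $(X_0,B)$. Thus $F=0$, and $\mathcal K=L^2(\F_T,\PP)$.

Now write an arbitrary $F\in L^2(\F_T,\PP)$ as
$g(X_0)+\int_0^T\langle\xi_s,dB_s\rangle$. Then
$\E[F\mid\G_t]=g(X_0)+\int_0^t\langle\xi_s,dB_s\rangle$. By
Lemma~\ref{lem:visible} this is a function of $X_{[0,t]}$, so it equals
$\E[F\mid\F_t]$. Taking $t=0$ identifies $g(X_0)$ and gives \eqref{eq:rep}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:change}}

\begin{proof}
Let $\varphi(z)=z\log z$ and $0<\delta\le1$. By It\^o's formula,
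\[
\varphi(Z_r+\delta)-\varphi(Z_0+\delta)
=\int_0^r\varphi'(Z_t+\delta)\langle\xi_t,dB_t\rangle
+\frac12\int_0^r\frac{|\xi_t|^2}{Z_t+\delta}\,dt.
\]
The square root of the quadratic variation of the stochastic integral is at
most $(C_\delta+\sup_tZ_t)(\int_0^r|\xi_t|^2dt)^{1/2}$, for a constant
$C_\delta$. Both factors are in $L^2(\PP)$, the first by Doob's inequality. So
the integral has mean zero, by the Burkholder--Davis--Gundy inequality. Take
expectations and let $\delta\downarrow0$. Dominated convergence applies on the
left, since $|\varphi(z+\delta)|\le1+(1+z)^2$, and monotone convergence
applies on the right. The limit is finite, which forces $\xi=0$ a.e.\ on
$\{Z=0\}$. Therefore $\xi=Zu$, and the limit on the right is
$\frac12\E\int_0^rZ_t|u_t|^2dt=\frac12\E^{\Q}\int_0^r|u_t|^2dt$. This is
\eqref{eq:energy}.

For $s\le t\le r$ and $A\in\G_s$, It\^o's isometry and $\xi=Zu$ give
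\[
\E^{\Q}\bigl[\mathbf 1_A(B_t-B_s)\bigr]
=\E\bigl[Z_r\mathbf 1_A(B_t-B_s)\bigr]
=\E\Bigl[\mathbf 1_A\int_s^t\xi_a\,da\Bigr]
=\E^{\Q}\Bigl[\mathbf 1_A\int_s^tu_a\,da\Bigr].
\]
So $B-\int_0^\cdot u_s\,ds$ is a continuous $\Q$-martingale with quadratic
variation $tI$. By L\'evy's characterization it is a Brownian motion.
\end{proof}

\section{Proofs of the Tweedie Formula and Its Variants}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Step 1: the control.}
Fix $y$ as in Assumption~\ref{ass:2}. For $t\le r<T$ we have
$Z_t=\E[Z_r\mid\F_t]$, by the definition of the densities.
Proposition~\ref{prop:rep} with $F=Z_r$ gives
\[
Z_t=\E[Z_r\mid\G_t]=Z_0+\int_0^t\langle\xi_s,dB_s\rangle,
\qquad P\xi=\xi .
\]
By It\^o's isometry the integrand is unique on each $[0,r]$, so one process
$\xi$ serves for all $r<T$. Let $u=\xi/Z$ on $\{Z>0\}$ and $u=0$ elsewhere,
and note that $\PP^y(Z_t=0)=0$. Then $u$ is $\F$-predictable and $Pu=u$. By
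Proposition~\ref{prop:change}, the pair $(\Q^r,u)$ is admissible and satisfies
\eqref{eq:entropy}. Writing $dB=dB^u+u\,dt$ in \eqref{eq:sde} gives
\eqref{eq:controlled}. This proves (ii) and (iii), except that $u_t$ is so far
a function of the whole past of $X$.

The process $W-\int_0^\cdot u_s\,ds=\int_0^\cdot P_s\,dB^u_s$ is a
$\Q^r$-martingale and is $\F$-adapted. Since $\Q^r=\PP^y$ on $\F_r$, we
conclude that, for every $r<T$,
\begin{equation}\label{eq:mart}
\E^y\int_0^r|u_t|^2\,dt<\infty
\quad\text{and}\quad
W-\int_0^\cdot u_s\,ds\ \text{ is an $(\F,\PP^y)$-martingale on $[0,r]$.}
\end{equation}

\medskip
\emph{Step 2: the Markov property under $\PP^y$.}
Let $R<T$ be rational. For $A\in\F_R$, the Markov property gives
$\PP(A\mid X_R,Y)=\PP(A\mid X_R)=:p_A(X_R)$. Conditioning on $Y$ shows that
$\PP^y(A)=\E^y[p_A(X_R)]$ for a.e.\ $y$, that is,
\[
\E[Z_R\mathbf 1_A]=\E[Z_R\,p_A(X_R)]
=\E\bigl[\E[Z_R\mid X_R]\,\mathbf 1_A\bigr].
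\]
Outside one null set of $y$, this holds for all rational $R<T$ and all $A$ in
a countable algebra generating $\F_R$. For such $y$, each $Z_R$ is a.s.\ a
function of $X_R$. If $t+\varepsilon\le R$, Bayes' formula now gives
\begin{equation}\label{eq:markov}
\E^y[\Delta_t^\varepsilon W\mid\F_t]
=\frac{\E[Z_R\,\Delta_t^\varepsilon W\mid\F_t]}{\E[Z_R\mid\F_t]}
=\E^y[\Delta_t^\varepsilon W\mid X_t]
\qquad\PP^y\text{-a.s.}
\end{equation}
Indeed, $Z_R$ and, by Lemma~\ref{lem:visible}, $\Delta_t^\varepsilon W$ are
functions of $X_{[t,T]}$, so the ratio is a function of $X_t$.

\medskip
\emph{Step 3: the limit.}
Let $t\le r$ and $\varepsilon<T-r$. By \eqref{eq:markov} and \eqref{eq:mart},
\[
\E^y[\Delta_t^\varepsilon W\mid X_t]-u_t
=\E^y\Bigl[\frac1\varepsilon\int_0^\varepsilon(u_{t+a}-u_t)\,da
\Bigm|\F_t\Bigr].
\]
Let $\|\cdot\|$ be the norm of $L^2([0,r]\times\Omega,dt\otimes d\PP^y)$. By
Jensen's inequality, the norm of the left side is at most
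$\sup_{0\le a\le\varepsilon}\|u_{\cdot+a}-u\|$. This tends to zero, because
translations are continuous in $L^2$. We have proved the first limit in
\eqref{eq:tweedie}, and the second is the same by the conventions of
Section~\ref{sec:notation}.

On each $[0,r]$, the process $u$ is thus an $L^2$ limit of Borel functions of
$(t,X_t)$. So it agrees $dt\otimes d\PP^y$-a.e.\ on $[0,T)$ with one such
function $u_t(X_t,y)$. The two processes are $\F$-predictable, so they also
agree $dt\otimes d\Q^r$-a.e.\ on $[0,r]$, and Step 1 holds for $u_t(X_t,y)$.
This completes (i)--(iii).

\medskip
\emph{Step 4: least energy.}
Let $(\Q,v)$ be admissible. Under $\Q$, the process
$W-\int_0^\cdot P_sv_s\,ds=\int_0^\cdot P_s\,dB^v_s$ is a $(\G_t)$-martingale.
The process $W-\int_0^\cdot u_s\,ds$ is an $\F$-martingale, by \eqref{eq:mart}
and because $\Q=\PP^y$ on $\F_r$. Subtracting, we get
\[
\E^{\Q}\int_0^r\langle\zeta_t,P_tv_t-u_t\rangle\,dt=0
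\]
for every bounded elementary $\F$-predictable $\zeta$, and by density for
$\zeta=u$. Since $\langle u,Pv\rangle=\langle Pu,v\rangle=\langle u,v\rangle$,
the processes $u$ and $v-u$ are orthogonal in $L^2(dt\otimes d\Q)$. This is
\eqref{eq:pythagoras}.

Finally, let $(\Q,v)$ be a minimizer that satisfies \eqref{eq:entropy}. Then
$\KL(\Q\Vert\PP)=\KL(\Q^r\Vert\PP)=\E^y[\log Z_r]=\E^{\Q}[\log Z_r]$. Since
$Z_r>0$ $\Q$-a.s., we have $\Q\ll\Q^r$ and
\[
\KL(\Q\Vert\Q^r)=\KL(\Q\Vert\PP)-\E^{\Q}[\log Z_r]=0 .
\]
Hence $\Q=\Q^r$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variants}}

\begin{proof}
Let $N:=B-W=\int_0^\cdot(I-P_s)\,dB_s$. By Proposition~\ref{prop:rep} and
It\^o's isometry, each component of $N_t$ is orthogonal to $L^2(\F_T,\PP)$.
Since $Y$ is $\F_T$-measurable, for a.e.\ $y$ we have
$\E^y[\mathbf 1_AN_t]=0$ for all rational $t$ and all $A$ in a countable
algebra generating $\F_T$. Also, for a.e.\ $y$, the process $N$ is
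$\PP^y$-a.s.\ continuous and $\E^y\sup_t|N_t|<\infty$. Hence
$\E^y[N_t\mid\F_T]=0$ for all $t$, so that
$\E^y[\Delta^\varepsilon_tB\mid X_t]=\E^y[\Delta^\varepsilon_tW\mid X_t]$. The
first formula follows from \eqref{eq:tweedie}.

For the second, put $c_t:=b(t,X_t)+\sigma_tu_t$. This is a function of
$(t,X_t)$ and is square integrable on each $[0,r]$ under $\PP^y$. By (iii),
$X-X_0-\int_0^\cdot c_s\,ds$ is an $(\F,\PP^y)$-martingale on $[0,T)$. Thus
\[
\E^y[\Delta^\varepsilon_tX\mid X_t]-c_t
=\E^y\Bigl[\frac1\varepsilon\int_0^\varepsilon(c_{t+a}-c_t)\,da\Bigm|X_t\Bigr],
\]
which tends to zero as in Step 3.
\end{proof}

\end{document}
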